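# Exact Conditions and Sharp Washout Times for the Echo State Property of Deep Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background** Gallicchio and Micheli gave a sufficient condition for the Echo State Property (ESP) of deep Echo State Networks, stated in terms of leaking rates and norms of weight matrices. Layer-by-layer arguments relax it at fixed depth, but do not determine how forgetting depends on the number $L$ of layers.

**Methods** We show that the worst case over all networks with given leaking rates and norms obeys an exact scalar recursion, independent of the width. We analyze this recursion through explicit sub- and supersolutions.

**Results** For non-degenerate layer-dependent parameters, a series criterion is necessary and sufficient for the ESP to be guaranteed uniformly in depth. For identical layers we find the sharp forgetting law in every regime. When each layer contracts but amplifies its input, the washout time is $\tau L-\frac{3}{2\lambda}\log L+O(1)$, with explicit $\tau$ and $\lambda$. At recurrent norm one it is doubly exponential in $L$. For unequal amplifying layers it is given, to leading order, by a minimization problem that depends on their order.

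**Conclusions** The contractivity condition and its exponential estimate are replaced by conditions and estimates that are optimal for the same hyper-parameters.

**Keywords** Reservoir Computing · Deep Echo State Networks · Echo State Property · Washout Time · Front Propagation

## 1 Introduction

An Echo State Network (ESN) processes a time series with an untrained recurrent layer, the reservoir, followed by a trained readout [10]. The method requires that the reservoir forget its initial state, which is the Echo State Property (ESP). In practice one discards an initial transient, the washout, so the speed of forgetting also matters. For one tanh layer, the ESP holds if the recurrent matrix has spectral norm below one [10], or more generally if it is diagonally Schur stable [5,17]. Mayer [12] treated spectral norm exactly one, where forgetting can follow a power law.

A deep ESN (deepESN) is a stack of reservoirs, each driven by the one below [8]. Gallicchio and Micheli [7, Theorem 2] proved that it has the ESP if certain recursively defined coefficients $C^{(i)}$ are all below one. Two trajectories then approach each other at least as fast as $(\max_i C^{(i)})^t$. A condition of the same form is used for the recent residual architectures of [14]. At fixed depth, it is also known that a cascade of strictly contracting layers is stable whatever the inter-layer weights; see [2,3] for gated networks. That argument, however, gives constants that may grow with every layer.

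Our aim is to determine exactly what leaking rates and norms imply about forgetting, at every depth. We first compute the worst case over all networks with given values of these quantities (Lemma 1), which settles the ESP at fixed depth (Theorem 1). The main results are:

- a necessary and sufficient condition for the ESP to be guaranteed uniformly in depth (Theorem 2);
- sharp forgetting laws for identical layers, including the regimes where the condition of [7] fails (Theorem 3);
- the washout time of stacks of unequal amplifying layers (Theorem 4).

To our knowledge these three results are new. They are exact for the class of networks with given hyper-parameters, which is the setting of the condition in [7]. An individual network in the class may forget faster.

Several ideas come from other fields. Stability uniform in the length of a cascade is studied in control theory as string stability [15]. The substitution behind Theorem 2 is of the kind used for concave recursions by Pemantle and Peres [13]. The analogy between error propagation and Fisher–KPP fronts appears in work on coupled map lattices [16]. The logarithmic term in Theorem 3 is the counterpart of Bramson's correction for such fronts [4], proved on the lattice in [1]. We follow the strategy of Hamel, Nolen, Roquejoffre and Ryzhik [9], who compare with linear solutions vanishing on a moving boundary, and we construct explicit barriers for our recursion. The optimization in Theorem 4 parallels the one for time-inhomogeneous branching random walks [6,11]. Our proofs do not invoke the theorems of these papers.

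Section 2 fixes the model, and Section 3 derives the conditions for the ESP. Sections 4 and 5 treat identical and unequal layers. Section 6 concludes, and the appendices contain the longer proofs.

## 2 Deep Echo State Networks

We use the model of [7]. The state of layer $i\ge1$ evolves by

$$\mathbf x^{(i)}(t)=(1-a_i)\mathbf x^{(i)}(t-1)+a_i\tanh\!\big(\mathbf W_{in}^{(i)}\mathbf x^{(i-1)}(t)+\boldsymbol\theta^{(i)}+\hat{\mathbf W}^{(i)}\mathbf x^{(i)}(t-1)\big).\tag{1}$$

Here $\mathbf x^{(0)}(t)=\mathbf u(t)$ is the external input and $a_i\in(0,1]$ is the leaking rate. States lie in the invariant cube $[-1,1]^{N_R}$. No layer affects those below it, so a network of depth $L$ can be regarded as the first $L$ layers of an infinite stack.

Call a norm *admissible* if it is a non-decreasing function of the absolute values of the coordinates and satisfies $\|\tanh\mathbf v\|\le\tanh\|\mathbf v\|$ for all $\mathbf v$. Taking large multiples of the all-ones vector $\mathbf 1$ shows that $\|\mathbf 1\|\le1$.

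Every weighted mean $(\sum_j\pi_j|v_j|^r)^{1/r}$, with $r\ge1$, $\pi_j>0$ and $\sum_j\pi_j=1$, is admissible. This follows from Jensen's inequality, because $x\mapsto\tanh^r(x^{1/r})$ has the decreasing derivative $(\tanh z/z)^{r-1}\cosh^{-2}z$, where $z=x^{1/r}$. The root-mean-square norm is the basic example. It induces the spectral norm used in [7].

A *hyper-parametrization* is a sequence $(a_i,\omega_i,\sigma_i)_{i\ge1}$ with $\omega_i\ge0$ and $\sigma_i>0$. A network with an admissible norm on each layer *conforms* to it if its leaking rates are the $a_i$ and, in the induced operator norms,

$$\|\hat{\mathbf W}^{(i)}\|\le\omega_i\quad(i\ge1),\qquad\|\mathbf W^{(i)}_{in}\|\le\sigma_i\quad(i\ge2).$$

The biases and $\mathbf W_{in}^{(1)}$ are unrestricted, and $\sigma_1$ is included only for uniformity of notation. We write

$$b_i=1-a_i+a_i\omega_i,\qquad c_i=a_i\sigma_i,\qquad g_i=\frac{\sigma_i}{1-\omega_i}=\frac{c_i}{1-b_i},\tag{2}$$

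where the *gain* $g_i$ is defined for $\omega_i<1$. In this notation the sufficient condition of [7] is

$$C^{(1)}=b_1<1,\qquad C^{(i)}=b_i+c_iC^{(i-1)}<1\quad(2\le i\le L).\tag{3}$$

## 3 Analysis of Worst-Case deepESN Dynamics

**Definition 1 (Forgetting profile and washout time)** Given a hyper-parametrization, let

$$d_i(t)=\sup\tfrac12\|\mathbf x^{(i)}(t)-\mathbf x'^{(i)}(t)\|.$$

The supremum runs over conforming networks, input sequences, and pairs of trajectories driven by the same input. The hyper-parametrization *guarantees the ESP at depth $L$* if $\max_{i\le L}d_i(t)\to0$ as $t\to\infty$. It *guarantees the ESP uniformly in depth* if $\sup_id_i(t)\to0$. Its *washout time* is

$$T(L,\varepsilon)=\min\{t\ge0:\ \max_{i\le L}d_i(t)\le\varepsilon\}.$$

### 3.1 Reduction to a Scalar Recursion

Let $Q_i(x,v)=(1-a_i)x+a_i\tanh(\omega_ix+\sigma_iv)$. Its two partial derivatives lie in $[0,b_i]$ and $[0,c_i]$, respectively.

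**Lemma 1 (Exact forgetting profile)** *With $d_0\equiv0$,*

$$d_i(0)=1,\qquad d_i(t)=Q_i\big(d_i(t-1),d_{i-1}(t)\big)\qquad(i,t\ge1).\tag{4}$$

*For every width, one network with root-mean-square norms and one pair of its trajectories attain $d_i(t)$ for all $i$ and $t$ simultaneously.*

*Proof* For real $m$ and $h\ge0$,

$$\tanh(m+h)-\tanh(m-h)=\frac{2\sinh2h}{\cosh2m+\cosh2h}\le2\tanh h.$$

Hence the half-differences $\mathbf z^{(i)}=(\mathbf x^{(i)}-\mathbf x'^{(i)})/2$ satisfy, in each coordinate,

$$|\mathbf z^{(i)}(t)|\le(1-a_i)|\mathbf z^{(i)}(t-1)|+a_i\tanh\big|\hat{\mathbf W}^{(i)}\mathbf z^{(i)}(t-1)+\mathbf W^{(i)}_{in}\mathbf z^{(i-1)}(t)\big|.$$

Admissibility gives $\|\mathbf z^{(i)}(t)\|\le Q_i(\|\mathbf z^{(i)}(t-1)\|,\|\mathbf z^{(i-1)}(t)\|)$. Since $\mathbf z^{(0)}=\mathbf 0$ and $\|\mathbf z^{(i)}(0)\|\le1$, the solution of (4) is an upper bound, by induction.

For equality, take zero input and zero biases. Let $\hat{\mathbf W}^{(i)}$ and $\mathbf W_{in}^{(i)}$ be $\omega_i$ and $\sigma_i$ times any doubly stochastic matrices, for example permutation matrices. The trajectories starting from $\pm\mathbf 1$ in every layer are then $\pm\mathbf 1$ times the solution of (4). □

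Every lower bound below is thus realized by a single network. When a hyper-parametrization does not guarantee the ESP, that network fails to have it.

For $\omega_i\le1$ and $v\ge0$, let $\Phi_i(v)$ be the unique $\varphi\in[0,1)$ with $\operatorname{artanh}\varphi-\omega_i\varphi=\sigma_iv$. Equivalently, $Q_i(\varphi,v)=\varphi$. The map $\Phi_i$ is continuous and strictly increasing.

**Lemma 2 (Basic estimates)**

*(a) If $x,v\ge0$ and $0\le\ell\le b_ix+c_iv$, then*

$$\ell-\frac{\ell^3}{3a_i^2}\le Q_i(x,v)\le b_ix+c_iv.\tag{5}$$

*(b) Each $d_i(t)$ is non-increasing in $t$. If $\omega_i\le1$, then*

$$d_i(t)\ge\Phi_i(d_{i-1}(t)).\tag{6}$$

*(c) If $\omega_i<1$, $\nu\ge1/(1-\omega_i)$ and $v>0$, then*

$$(g_iv)^{-2}+\tfrac23\le\Phi_i(v)^{-2}\le(g_iv)^{-2}+\nu.\tag{7}$$

*Proof* (a) As tanh is 1-Lipschitz and increasing, $Q_i(x,v)\ge a_i\tanh((b_ix+c_iv)/a_i)\ge a_i\tanh(\ell/a_i)$. Both bounds now follow from $z-z^3/3\le\tanh z\le z$ for $z\ge0$.

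(b) We have $d_i(1)\le1=d_i(0)$, and monotonicity of the $Q_i$ propagates this inequality in time. Up to time $t$, layer $i$ therefore receives at least $v=d_{i-1}(t)$. It starts above the fixed point $\Phi_i(v)$ of $Q_i(\cdot,v)$, so it stays above it.

(c) The number $\varphi=\Phi_i(v)$ satisfies $g_iv=\varphi+(\operatorname{artanh}\varphi-\varphi)/(1-\omega_i)$. Hence $\varphi\le\tanh(g_iv)$. If $\sqrt\nu\varphi<1$, comparing power series gives $\sqrt\nu g_iv\le\operatorname{artanh}(\sqrt\nu\varphi)$. So in all cases $\sqrt\nu\varphi\ge\tanh(\sqrt\nu g_iv)$. It remains to apply $z^{-2}+\frac23\le\coth^2z\le z^{-2}+1$, which follows from $1\le\sinh z/z\le e^{z^2/6}$. □

### 3.2 Necessary and Sufficient Conditions

**Theorem 1 (ESP at fixed depth)** *A hyper-parametrization guarantees the ESP at depth $L$ if and only if $\max_{i\le L}\omega_i\le1$.*

*Proof* The limits $\bar d_i=\lim_td_i(t)$ exist and satisfy $\bar d_i=\tanh(\omega_i\bar d_i+\sigma_i\bar d_{i-1})$, with $\bar d_0=0$. If all $\omega_i\le1$, they vanish by induction. If some $\omega_i>1$, then $d_i(t)$ never falls below the positive root of $r=\tanh(\omega_ir)$. □

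**Remark 1** With strict inequalities, sufficiency is the known cascade argument. For $L=1$ and the spectral norm, the boundary case is due to Mayer [12]. Weighted quadratic means are admissible, so our results also cover stacks of diagonally Schur stable layers [5,17].

The inter-layer weights become relevant when one washout must serve all depths. Call a hyper-parametrization *regular* if

$$0<\inf_ib_i\le\sup_ib_i<1\qquad\text{and}\qquad\sup_i\sigma_i<\infty.$$

In that case $\inf_ia_i>0$, and $\nu=1/(1-\sup_i\omega_i)$ is finite. Define

$$S_{n,m}=\sum_{k=0}^{m}\big(g_ng_{n-1}\cdots g_{n-k+1}\big)^{-2},\qquad S=\lim_{m\to\infty}\ \inf_{n>m}S_{n,m}.\tag{8}$$

The term $k=0$ equals 1, and the limit exists in $[1,\infty]$ by monotonicity.

**Theorem 2 (ESP uniformly in depth)** *A regular hyper-parametrization guarantees the ESP uniformly in depth if and only if $S=\infty$. More precisely,*

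$$(\nu S)^{-1/2}\le\lim_{t\to\infty}\sup_id_i(t)\le(2S/3)^{-1/2}.\tag{9}$$

Appendix A contains the proof.

**Remark 2** For periodic hyper-parameters, $S=\infty$ exactly when the product of the gains over one period is at most 1. For example, take $a_i=1$ and $\omega_i=1/2$, with $\sigma_i=5$ for even $i$ and $\sigma_i=1/20$ for odd $i$. Condition (3) fails at the second layer, where $C^{(2)}=3$. Yet for each $\varepsilon$ a single washout time suffices at all depths.

## 4 On the Washout Time of Identical Layers

Let $(a_i,\omega_i,\sigma_i)=(a,\omega,\sigma)$ for all $i$, as in the base architecture of [7], and drop the index from $b,c,g,Q,\Phi$. We assume $b>0$, since $b=0$ describes a memoryless network. By Theorem 1, only $\omega\le1$ needs consideration.

When $\omega+\sigma>1$, let $d_*$ be the positive root of $d_*=\tanh((\omega+\sigma)d_*)$, and fix any $\varepsilon_0\in(0,d_*)$. When $\omega<1<\omega+\sigma$, the function

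$$H(q)=q\log\frac bq+(1-q)\log\frac c{1-q}$$

is strictly concave, with $H(b)=(1-b)\log g>0>H(1)$. Let $p$ be its unique zero in $(b,1)$, and put

$$\tau=\frac p{1-p},\qquad\lambda=\log\frac pb,\qquad t_L=\tau L-\frac3{2\lambda}\log L.$$

We write $\asymp$ for equality up to positive constant factors, and $\sim$ when a ratio tends to 1. Constants depend only on $a,\omega,\sigma,\varepsilon_0$ and on quantities declared fixed.

**Theorem 3 (Sharp forgetting laws)**

*(a) If $\omega+\sigma<1$, then $\sup_Ld_L(t)\asymp\big(b/(1-c)\big)^t$.*

*(b) If $\omega+\sigma=1$, then $\sup_Ld_L(t)\sim\sqrt{3b/(2at)}$ as $t\to\infty$.*

*(c) If $\omega<1<\omega+\sigma$, then for all integers $L\ge1$ and $t\ge0$,*

$$d_L(t)\asymp\begin{cases}1,&t<t_L,\\[4pt]\dfrac{1+t-t_L}{L+t}\dbinom{L+t-1}{t}b^tc^{L-1},&t\ge t_L.\end{cases}\tag{10}$$

*Moreover, uniformly for $e^{-\sqrt L}\le\varepsilon\le\varepsilon_0$,*

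$$T(L,\varepsilon)=\tau L-\frac3{2\lambda}\log L+\frac1\lambda\Big(\log\frac1\varepsilon+\log\big(1+\log\tfrac1\varepsilon\big)\Big)+O(1).\tag{11}$$

*(d) If $\omega=1$, let $\Psi(v)=(\operatorname{artanh}v-v)/\sigma$, with iterates $\Psi^k$. As $L+1/\varepsilon\to\infty$ with $\varepsilon\le\varepsilon_0$,*

$$T(L,\varepsilon)\sim\frac{3}{2a\,\big(\Psi^{L-1}(\varepsilon)\big)^2}.\tag{12}$$

*In particular, $T(L,\varepsilon)\sim\frac1{2a\sigma}(3\sigma/\varepsilon^2)^{3^{L-1}}$ for fixed $L$ as $\varepsilon\to0$, and $\log T(L,\varepsilon)\asymp3^L$ for fixed $\varepsilon$ as $L\to\infty$.*

Appendix B contains the proof.

**Remark 3** Here $C^{(L)}=b(1+c+\dots+c^{L-1})$. In case (a) this tends to $b/(1-c)$, so the depth-uniform rate obtained in [7] is the true one. In case (b), $C^{(L)}=1-c^L$, and (3) yields no decay uniform in depth. The memory experiments of [7], with $\omega=0.9$ and $\sigma=0.1$, lie exactly in this case. In case (c), condition (3) fails for all large $L$, and in case (d) it always fails.

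**Remark 4** The upper bound in (10) uses only $d_i\le1$ and $d_i(t)\le b\,d_i(t-1)+c\,d_{i-1}(t)$. It therefore holds for any stack whose layers have state spaces of diameter at most one and are $b$-Lipschitz in their state and $c$-Lipschitz in their input, with $0<b<1<b+c$.

## 5 On the Ordering of Unequal Layers

We now allow the layers to differ. Set $\Lambda_i(\lambda)=\log\frac{c_i}{1-b_ie^\lambda}$ when $b_ie^\lambda<1$, and $\Lambda_i(\lambda)=+\infty$ otherwise. Define

$$\Theta_L=\inf\Big\{\sum_{i=1}^L\frac{\Lambda_i(\lambda_i)}{\lambda_i}\ :\ \lambda_1\ge\lambda_2\ge\dots\ge\lambda_L>0\Big\}.\tag{13}$$

**Theorem 4 (Washout time of amplifying stacks)** *For a regular hyper-parametrization with $\inf_ig_i>1$, there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$,*

$$\Theta_L-O(L^{2/3}\log L)\le T(L,\varepsilon)\le\Theta_L+O(1)\qquad(L\to\infty).$$

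*Moreover, $\Theta_L\asymp L$.*

Appendix C contains the proof. The monotonicity constraint in (13) makes the order of the layers matter.

**Corollary 1 (Extremal orderings)** *Let the layers share $\omega$ and $\sigma$, with $0<\omega<1<\omega+\sigma$. Among all orderings of a given list of leaking rates:*

- *$\Theta_L$ is smallest for $a_1\ge\dots\ge a_L$, where it equals $\sum_i\min_{\lambda>0}\Lambda_i(\lambda)/\lambda$;*
- *$\Theta_L$ is largest for $a_1\le\dots\le a_L$, where it equals $\min_{\lambda>0}\sum_i\Lambda_i(\lambda)/\lambda$.*

*Proof* For every ordering, $\Theta_L$ lies between these two values. The derivative of $\Lambda_i(\lambda)/\lambda$ has the sign of $\int_0^\lambda u\Lambda_i''(u)\,du-\log g$. Here $\Lambda_i''(u)=b_ie^u/(1-b_ie^u)^2$ is positive and increases with $b_i$. Thus $\Lambda_i(\lambda)/\lambda$ decreases and then increases, and its minimizer $\lambda_i^*$ increases with $a_i$.

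If the $a_i$ are non-increasing, $(\lambda_i^*)$ is feasible in (13), which proves the first claim. If they are non-decreasing, take any feasible $(\lambda_i)$. For $i<j$ we have $\lambda_i\ge\lambda_j$ and $\lambda_i^*\le\lambda_j^*$. The closed intervals with endpoints $\lambda_i,\lambda_i^*$ therefore meet pairwise, and so have a common point. Moving every $\lambda_i$ to that point does not increase any term. □

**Remark 5** One layer can change the leading term. A slow layer placed on top of a stack adds only a constant to $\Theta_L$. Placed at the bottom, it forces all $\lambda_i<\log(1/b_1)$, so that $\Theta_L\ge L\log g/\log(1/b_1)$. This coefficient is arbitrarily large when $a_1$ is small.

## 6 Conclusions

The leaking rates and weight norms of a deepESN determine its worst-case forgetting through the recursion (4). At fixed depth, the guarantee of the ESP depends only on the recurrent norms. For regular hyper-parameters, uniformity in depth is equivalent to the divergence condition $S=\infty$. Beyond that threshold, identical contracting layers need a washout linear in depth, with a logarithmic correction, while identical layers of recurrent norm one need a doubly exponential washout. The lower bounds are attained at every width. The typical behavior of randomly drawn reservoirs under a particular input is a separate question, which we have not addressed.

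## A Proof of Theorem 2

Let $\bar b=\sup_ib_i$ and $\bar\sigma=\sup_i\sigma_i$. Fix $n>m\ge1$. Put $\varphi_{n-m}=1$ and $\varphi_i=\Phi_i(\varphi_{i-1})$ for $n-m<i\le n$. Iterating (7) gives

$$\tfrac23S_{n,m}\le\varphi_n^{-2}\le\nu S_{n,m}.\tag{14}$$

*Upper bound.* Let $z_i(t)=\max\{d_i(t)-\varphi_i,0\}$, so that $z_{n-m}\equiv0$ and $z_i(0)\le1$. Since $Q_i(\varphi_i,\varphi_{i-1})=\varphi_i$,

$$z_i(t)\le\bar b\,z_i(t-1)+\bar\sigma z_{i-1}(t).$$

As $\bar b<1$, induction over these $m$ layers shows that $z_n(t)\to0$, uniformly in $n$ for fixed $m$. Theorem 1 handles layers $1,\dots,m$. By (14),

$$\lim_t\sup_id_i(t)\le\big(\tfrac23\inf_{n>m}S_{n,m}\big)^{-1/2}.$$

Now let $m\to\infty$.

*Lower bound.* Let $r_i(t)=\max\{1-d_i(t)/\varphi_i,0\}\in[0,1]$, so that $r_i(0)=0$. For $n-m<i\le n$, put $y_i=\omega_i\varphi_i+\sigma_i\varphi_{i-1}$ and $w_i=\omega_i\varphi_i/y_i$. Then $\tanh y_i=\varphi_i$ and $y_i\le Y:=1+\bar\sigma$. Moreover,

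$$\omega_id_i(t-1)+\sigma_id_{i-1}(t)\ge\big(1-w_ir_i(t-1)-(1-w_i)r_{i-1}(t)\big)y_i.$$

Using $\tanh(\alpha y_i)\ge\alpha\tanh y_i$ for $\alpha\in[0,1]$, we obtain

$$r_i(t)\le q_ir_i(t-1)+(1-q_i)r_{i-1}(t),\qquad q_i=1-a_i+a_iw_i.$$

Here $1\ge q_i\ge q_0:=(\inf_jb_j)\tanh(Y)/Y>0$. Hence $r_n(t)\le\zeta_m(t)$, where

$$\zeta_0\equiv1,\qquad\zeta_j(0)=0,\qquad\zeta_j(t)=\zeta_j(t-1)+(1-q_0)\zeta_{j-1}(t)\quad(j,t\ge1).$$

Induction on $t$ shows that $\zeta_m(t)\to0$ as $m\to\infty$. For fixed $t$ and large $m$, (14) gives

$$\sup_nd_n(t)\ge(1-\zeta_m(t))\big(\nu\inf_{n>m}S_{n,m}\big)^{-1/2}.$$

Letting $m\to\infty$ completes the proof of (9). □

## B Proof of Theorem 3

By induction in (4), $d_i(t)$ is positive for $i\ge1$ and non-decreasing in $i$. In particular, $T(L,\varepsilon)$ is the first $t$ with $d_L(t)\le\varepsilon$.

### B.1 Cases (a) and (b)

The function $D(t)=\sup_id_i(t)=\lim_id_i(t)$ satisfies $D(t)=Q(D(t-1),D(t))$, and it tends to zero by Theorem 2. Note that $c\le1-b<1$. With $v_t=\omega D(t-1)+\sigma D(t)\le D(t-1)$,

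$$(1-c)D(t)=bD(t-1)-a(v_t-\tanh v_t).$$

In case (a), put $\rho=b/(1-c)<1$. Then $D(t)\le\rho^t$ and $D(t)/(\rho D(t-1))=1-O(\rho^{2t})$. The product of these positive factors has a positive limit, which proves (a).

In case (b), $1-c=b$. Thus $D(t)=D(t-1)-O(D(t-1)^3)$ and $v_t\sim D(t-1)$. Since $v-\tanh v\sim v^3/3$, we get $D(t)^{-2}-D(t-1)^{-2}\to2a/(3b)$, which proves (b).

### B.2 Case (c)

For integers $n,t\ge0$ with $s=n+t\ge1$, define

$$E(n,t)=d_{n+1}(t),\qquad K(n,t)=\binom stb^tc^n,\qquad y(n,t)=t-ps+\kappa\log s,$$

where $\beta=\lambda/(1-p)$ and $\kappa=3/(2\beta)$. The equation $H(p)=0$ gives $\log(c/(1-p))=\tau\lambda$, and hence $H'(p)=-\beta$.

**Step 1: size of $K$.** Always $K\le e^{sH(t/s)}$. By Stirling's formula, $K\asymp s^{-1/2}e^{sH(t/s)}$ when $p/2\le t/s\le(1+p)/2$. Concavity gives

$$sH(t/s)\le-\beta(t-ps)=-\beta y+\tfrac32\log s,$$

and in the range just mentioned the two sides differ by $O((t-ps)^2/s)$. Therefore, for each fixed $B$ and all large $s$,

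$$K/s\asymp e^{-\beta y}\quad(-1\le y\le B\sqrt s),\qquad K/s=O(e^{-\beta y/2})\quad(y\ge0).\tag{15}$$

For the second estimate when $t/s>(1+p)/2$, use $K/s\le\sqrt s\,e^{-\beta y}$ and $y\ge(1-p)s/2$.

**Step 2: two barriers.** For $t\ge1$ define the averaging operator

$$Ph(n,t)=\frac ts\,h(n,t-1)+\frac ns\,h(n-1,t).$$

Terms with first argument $-1$ are omitted, in agreement with $d_0=0$. The binomial identities give

$$b\,(Kh)(n,t-1)+c\,(Kh)(n-1,t)=K(n,t)\,Ph(n,t).\tag{16}$$

On the region $y\ge-1$, set

$$f=\frac ys,\qquad w=\frac1s\Big(s^{-1/8}y+\frac1{y+2}-3\Big),\qquad h_+=f-w,\qquad h_-=f+w.$$

Directly from the definitions,

$$\begin{aligned}&sh_+\ge1,\quad h_-<0&&(-1\le y<0),\\&1\le sh_+\le y+3,\quad y-3\le sh_-\le2y&&(y\ge0).\end{aligned}\tag{17}$$

Consider a point with $y\ge0$ and $s$ large. View $P$ as the expectation over one random step, and let $\Delta$ be the resulting change in $y$. It equals $-(1-p)$ or $p$, plus $\kappa\log(1-1/s)$. With $\alpha=\min\{p,1-p\}/2$, we have

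$$\alpha\le|\Delta|\le1,\qquad\mathbb E\Delta=p-\frac ts+\kappa\log\Big(1-\frac1s\Big)\le\frac{\kappa\log s}s.$$

The operator $P$ fixes constants and the function $t/s$. Since $f=t/s-p+\kappa(\log s)/s$, it follows that

$$Pf-f=O\Big(\frac{\log s}{s^2}\Big),\qquad P(s^{-1/8}f)-s^{-1/8}f\ge\frac{f}{8s^{9/8}}-O\Big(\frac{\log s}{s^2}\Big).$$

Also $P(1/s)-1/s=O(s^{-2})$. Finally, the identity $\frac1{x+\Delta}=\frac1x-\frac\Delta{x^2}+\frac{\Delta^2}{x^2(x+\Delta)}$, with $x=y+2$, gives

$$s\,P\Big(\frac1{s(y+2)}\Big)\ge\mathbb E\frac1{y+2+\Delta}\ge\frac1{y+2}-\frac{\kappa\log s}s+\frac{\alpha^2}{(y+3)^3}.$$

Combining these estimates, uniformly in $y\ge0$,

$$s(Pw-w)-s|Pf-f|\ge\frac{\alpha^2}{(y+3)^3}+\frac y{8s^{9/8}}-O\Big(\frac{\log s}s\Big).$$

If $y\le s^{1/4}$, the first term on the right is at least a constant times $s^{-3/4}$, so half of it absorbs the error. If $y>s^{1/4}$, the second term is at least $s^{-7/8}/8$ and absorbs the error. Hence there is an integer $s_0$ such that, for $s>s_0$ and $y\ge0$,

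$$Ph_+\le h_+,\qquad Ph_-\ge h_-+\xi,\qquad\text{where }\ \xi=\frac{\alpha^2}{2s(y+3)^3}.\tag{18}$$

We take $s_0$ large enough that, for $s\ge s_0$, the bounds on $\Delta$ and (15) with $B=1$ hold, and $y\ge-1$ forces $t\ge1$.

**Step 3: comparison.** We claim that, for a large constant $A$ and a small constant $\delta>0$,

$$\delta Kh_-\le E\le AKh_+\qquad(s\ge s_0,\ y\ge-1).\tag{19}$$

We use induction on $s$. The finitely many points with $s=s_0$ are covered by the choice of constants, since $E>0$ and $h_+>0$. Points with $-1\le y<0$ are covered by (15), (17) and $0<E\le1$.

At any remaining point, $s>s_0$ and $y\ge0$, so the induction hypothesis applies to its predecessors in (4). By (5), (16) and (18), $E\le AK\,Ph_+\le AKh_+$.

For the lower bound we may assume $h_->0$. Put $\ell=\delta K(h_-+\xi)$. By (16), (18) and the induction hypothesis, $\ell\le bE(n,t-1)+cE(n-1,t)$. By (17), $\ell\le2\delta(y+3)K/s$. Thus $\ell^3/(3a^2)\le\delta K\xi$ provided that

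$$16\,\delta^2(K/s)^2(y+3)^6\le3a^2\alpha^2.$$

By (15), one small $\delta$ ensures this at all the points considered. Then (5) gives $E\ge\ell-\delta K\xi=\delta Kh_-$, which proves (19).

**Step 4: the profile.** Let $s\ge s_0$, $y\ge0$ and $j=\lceil4/(1-p)\rceil$. We have $y(n,t+j)\ge y+4$ and $K(n,t+j)\ge b^jK(n,t)$. Monotonicity in time, (17) and (19) yield

$$\frac{\delta b^j(y+1)K}{s+j}\le E(n,t+j)\le E(n,t)\le\frac{A(y+3)K}s.$$

So $E\asymp(1+y)K/s$. Now put $L=n+1$ and $r=t-t_L$. Then

$$y=(1-p)r+p+\kappa\log(s/L).$$

If $r\ge0$ and $t\ge1$, then $1\le s/L\le1+\tau+r/L$. Hence $y\ge0$ and $1+y\asymp1+r$. Only finitely many pairs with $r\ge0$ have $t=0$ or $s<s_0$. This proves the second line of (10).

For $0\le r\le3\sqrt L/\lambda$ we have $\beta y=\lambda r+O(1)$, so (15) gives

$$d_L(t)\asymp G(r):=(1+r)e^{-\lambda r}.\tag{20}$$

Apply this at $t=\lceil t_L\rceil$ and use monotonicity in time. We find a constant $\eta\in(0,d_*)$ with $d_L(t)\ge\eta$ whenever $0\le t\le t_L$. This is the first line of (10).

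**Step 5: the washout time.** For bounded $L$, the restriction $\varepsilon\ge e^{-\sqrt L}$ makes (11) immediate, so let $L$ be large. Put

$$r_\varepsilon=\lambda^{-1}\big(\log(1/\varepsilon)+\log(1+\log(1/\varepsilon))\big).$$

Then $0\le r_\varepsilon\le2\sqrt L/\lambda$ and $G(r_\varepsilon)\asymp\varepsilon$. Also $G(r+R)\le G(r)G(R)$ for $r,R\ge0$, and $G(R)\to0$ as $R\to\infty$. By (20), there is a constant $R$ such that $T\le t_L+r_\varepsilon+R$, and such that $T\ge t_L+r_\varepsilon-R$ whenever $r_\varepsilon\ge R$.

When $r_\varepsilon<R$, it remains to show $T\ge t_L-O(1)$. Since $v<\Phi(v)<d_*$ on $(0,d_*)$, the iterates $\Phi^k(\eta)$ tend to $d_*$. Fix $k$ with $\Phi^k(\eta)>\varepsilon_0$. By (6), $d_L(t)>\varepsilon_0$ for $0\le t\le t_{L-k}$, and $t_{L-k}=t_L-O(1)$. This proves (11).

### B.3 Case (d)

In the first layer, $Q(x,0)=x-ax^3/3+O(x^5)$ and $d_1(t)\to0$. So $d_1(t)^{-2}-d_1(t-1)^{-2}\to2a/3$, and

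$$T(1,v)\sim\frac3{2av^2}\qquad(v\to0).\tag{21}$$

Put $\varepsilon_i=\Psi^{L-i}(\varepsilon)$ for $1\le i\le L$. As $\Psi$ is the inverse of $\Phi$, (6) gives $T(L,\varepsilon)\ge T(1,\varepsilon_1)$.

We have $\Psi(v)<v$ on $(0,d_*)$, and $\Psi(v)\le v^2$ near zero. Thus $\varepsilon_1\le\varepsilon_i\le\varepsilon$, and $\Psi^k(\varepsilon_0)$ tends to zero doubly exponentially. In the limit considered, it follows that $\varepsilon_1\to0$ and $L=O(\log\log(1/\varepsilon_1))$.

Let $M-1$ be the Lipschitz constant of $\Psi$ on $[0,\varepsilon_0]$. Put $\eta=\varepsilon_1^{3/2}$ and $v_i=\varepsilon_i-\eta M^{L-i}$. Since $\eta M^L=o(\varepsilon_1)$, the $v_i$ are eventually positive, and $v_1\sim\varepsilon_1$. For $i\ge2$,

$$\Psi(v_i)\ge\varepsilon_{i-1}-(M-1)\eta M^{L-i}\ge v_{i-1}+\eta.$$

Once $d_{i-1}\le v_{i-1}$, every step that starts with $d_i>v_i$ lowers $d_i$ by at least

$$a\big(v_i-\tanh(v_i+\sigma v_{i-1})\big)\ge a\sigma(1-\varepsilon_0^2)\eta.$$

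Here we used that $x-\tanh(x+\sigma v_{i-1})$ increases with $x$, that $v_i=\tanh(v_i+\sigma\Psi(v_i))$, and that $\tanh'\ge1-v_i^2$ on $[0,\operatorname{artanh}v_i]$. Therefore

$$T(L,\varepsilon)\le T(1,v_1)+O(L/\eta).$$

Since $L/\eta=o(\varepsilon_1^{-2})$, (21) proves (12).

Finally, $\Psi(v)=\frac{v^3}{3\sigma}(1+O(v^2))$. So $x_k=\log(\sqrt{3\sigma}/\Psi^k(\varepsilon))$ satisfies $x_{k+1}=3x_k+O(\varepsilon^2)$, and (12) reads $T\sim e^{2x_{L-1}}/(2a\sigma)$. For fixed $L$, we have $x_{L-1}=3^{L-1}x_0+o(1)$. For fixed $\varepsilon$, we have $x_k\to\infty$, and the recursion gives $x_k\asymp3^k$ for large $k$. These are the two stated consequences. □

## C Proof of Theorem 4

Constants in this appendix depend only on the hyper-parametrization and on $\varepsilon$.

**Step 1: the minimizer.** We have $\Lambda_i\ge\log\inf_jg_j>0$. By regularity, there is $\lambda_0>0$ such that every $\Lambda_i(\lambda)/\lambda$ decreases on $(0,\lambda_0]$ and $\sup_i\Lambda_i(\lambda_0)<\infty$. Replacing each $\lambda_i$ by $\max\{\lambda_i,\lambda_0\}$ preserves feasibility and does not increase the sum in (13). By compactness there is a minimizer with $\lambda_0\le\lambda_i<\log(1/b_i)=O(1)$. Fix one.

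Appending $\lambda_0$ to it shows that $\Theta_{L+1}\le\Theta_L+O(1)$. Each term of the sum is bounded below by a positive constant, so $\Theta_L\asymp L$.

Put $\mu_i=\Lambda_i'(\lambda_i)$ and $\gamma_i=\Lambda_i(\lambda_i)-\lambda_i\mu_i$. In the variables $u_i=1/\lambda_i$, the constraint is $u_1\le\dots\le u_L$, and the partial derivatives of the objective are the $\gamma_i$. Three small perturbations are feasible: lowering $u_1,\dots,u_i$ by a common amount, raising all coordinates by a common amount, and rescaling all coordinates. Optimality gives

$$\sum_{j\le i}\gamma_j\le0\quad(i\le L),\qquad\sum_{j\le L}\gamma_j=0,\qquad\sum_{j\le L}\mu_j=\Theta_L.\tag{22}$$

**Step 2: upper bound.** In this step only, set $d_i(t)=1$ for all $t\le0$ and $i\ge0$, which does not affect (4). Unroll the upper bound in (5) and use $b_i^t\le g_ib_i^t=\sum_{k\ge t}c_ib_i^k$. This gives

$$d_i(t)\le\sum_{k\ge0}c_ib_i^k\,d_{i-1}(t-k)\qquad(t\ge1).\tag{23}$$

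Let $\vartheta_i=\sum_{j\le i}\Lambda_j(\lambda_j)/\lambda_j$. We claim that $d_i(t)\le e^{-\lambda_i(t-\vartheta_i)}$ for $1\le i\le L$ and all integers $t$. For $t\le0$ this is trivial.

First, $d_{i-1}(t)\le e^{-\lambda_i(t-\vartheta_{i-1})}$ for all $t$. This is immediate for $i=1$. For $i>1$ it follows from the induction hypothesis, $\lambda_i\le\lambda_{i-1}$ and $d_{i-1}\le1$. Substitution in (23) multiplies this bound by $e^{\Lambda_i(\lambda_i)}$, proving the claim. Hence

$$T(L,\varepsilon)\le\Theta_L+\lambda_0^{-1}\log(1/\varepsilon)+1.$$

**Step 3: a family of paths.** Let $L$ be large and $R=L^{2/3}\log L$. Let $X_1,\dots,X_L$ be independent, with

$$\mathbb P(X_i=k)=(1-b_ie^{\lambda_i})(b_ie^{\lambda_i})^k\qquad(k\ge0).$$

Then $X_i$ has mean $\mu_i$ and variance $\mu_i(1+\mu_i)$. Let $\mathcal K$ be the set of tuples of non-negative integers $(k_1,\dots,k_L)$ with $|\sum_{j\le i}(k_j-\mu_j)|\le R$ for all $i$. We claim that

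$$\mathbb P(X\in\mathcal K)\ge e^{-O(R)}.\tag{24}$$

By (22), only $O(L^{2/3})$ indices have $\mu_i>L^{1/3}$. For these, require $X_i=\lfloor\mu_i\rfloor$. Each requirement has probability at least $1/(e(1+\mu_i))$, where $\mu_i=O(L)$. Together they have probability at least $e^{-O(R)}$, and they contribute $O(L^{2/3})$ to any centered partial sum. The other variables have total variance $O(L^{4/3})$. By Kolmogorov's inequality, their centered partial sums all stay within $R/2$ with probability at least $1/2$. This proves (24).

We have $c_jb_j^k=\mathbb P(X_j=k)\,e^{\gamma_j-\lambda_j(k-\mu_j)}$. Since the $\lambda_j$ are non-increasing, summation by parts gives $|\sum_{j\le i}\lambda_j(k_j-\mu_j)|\le\lambda_1R$ on $\mathcal K$. Thus, for every initial segment of a tuple in $\mathcal K$,

$$\prod_{j\le i}c_jb_j^{k_j}=\mathbb P(X_1=k_1,\dots,X_i=k_i)\,\exp\Big(\sum_{j\le i}\gamma_j+O(R)\Big).\tag{25}$$

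Associate with each tuple a path in the (layer, time) lattice. It starts at $(1,0)$, makes $k_1$ time steps, moves up one layer, makes $k_2$ time steps, and so on. Its weight starts at $c_1$, and is multiplied by $b_i$ for each time step in layer $i$ and by $c_i$ on entering layer $i$.

Let $Z(i,t)$ be the total weight of the distinct initial pieces of these paths that end at $(i,t)$, with $Z(0,\cdot)=0$. Removing the last step gives

$$Z(i,t)\le b_iZ(i,t-1)+c_iZ(i-1,t)\qquad(t\ge1).\tag{26}$$

A piece ending at $(i,t)$ is determined by $k_1,\dots,k_{i-1}$, and has weight at most $c_i\prod_{j<i}c_jb_j^{k_j}$. So (22) and (25) give $Z\le\bar Z$ everywhere, for some $\bar Z=e^{O(R)}$.

By (22), (24) and (25), the complete paths have total weight at least $e^{-O(R)}$. They end at no more than $2R+1$ sites. Hence $Z(L,t_*)\ge e^{-O(R)}$ for some $t_*$ with $|t_*-\Theta_L|\le R$.

**Step 4: lower bound.** Put $N=L+t_*=O(L)$ and $\delta=(\inf_ia_i)/(N\bar Z)$. We claim that

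$$d_i(t)\ge\delta(1-1/N)^{i+t}Z(i,t)\qquad(0\le i\le L,\ t\ge0).$$

This is clear when $i=0$ or $t=0$. Otherwise, let $\ell=\delta(1-1/N)^{i+t-1}Z(i,t)\le a_i/N$. By (26) and induction, $\ell\le b_id_i(t-1)+c_id_{i-1}(t)$. Then (5) gives $d_i(t)\ge\ell(1-1/N)$, as claimed. In particular, $d_L(t_*)\ge e^{-O(R)}$.

By (7) and $\inf_ig_i>1$, there are $\chi>1$ and $\varepsilon_0>0$ such that $\Phi_i(v)\ge\min\{\chi v,\varepsilon_0\}$ for all $i$ and $v\ge0$. Let $k=\lceil AR\rceil$, with $A$ a sufficiently large constant, and apply the preceding estimate at depth $L-k$. It gives a time $t\ge\Theta_{L-k}-R$ with $d_{L-k}(t)\ge e^{-O(R)}$, where the implied constant does not depend on $A$.

Applying (6) to the last $k$ layers yields $d_L(t)\ge\varepsilon_0>\varepsilon$. By monotonicity in time and Step 1,

$$T(L,\varepsilon)\ge\Theta_{L-k}-R\ge\Theta_L-O(R).\qquad\square$$
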